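# Polar-Coded Distributed Computing: The Exact Asymptotic Cost of a Conservative Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polar code of length $n$ and rate $R$ is specified by a design erasure probability $\epsilon_d$. In coded distributed computing no channel dictates this parameter, and it is tempting to choose it with a safety margin. We determine the cost of doing so. For fixed $0<R<1$ and fixed $1-R<\epsilon_d<1$, we prove that the block erasure threshold under maximum-likelihood decoding is $\min\{1-R,\epsilon_d^{\theta_n}\}+o(1)$. Here $\theta_n$ is an explicit periodic function of $\log_2\log_2 n$ that oscillates between approximately $1.591$ and $2$. This gives the normalized average execution time up to $o(1)$ under shifted-exponential run times, for decoding over either the binary field or the reals. Such a design is asymptotically as fast as a maximum distance separable code if and only if $\epsilon_d\ge\sqrt{1-R}$. For every smaller positive margin, the normalized execution time has no limit.

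## I. Introduction

Coded computing protects a linear job against slow nodes by encoding its $k$ tasks into $n$ tasks [1]. Jamali, Soleymani, and Mahdavifar [2] (see also [3]) expressed the average execution time $T_{\rm avg}$ as an integral of the block erasure probability of the code. They used this formula to compare several binary codes with maximum distance separable (MDS) codes, which are optimal. Among them are polar codes [4], which were also applied to this setting in [5].

A polar code keeps the $k$ rows of the polarization matrix that are most reliable on a binary erasure channel (BEC) with erasure probability $\epsilon_d$. During a computation, however, the erasure probability sweeps from $1$ to $0$. The choice of $\epsilon_d$ is therefore left to the designer, and in [2] it is either tuned empirically or set to $1-R$. We call a design *conservative* if $\epsilon_d>1-R$, so that it anticipates more stragglers than the code will face when decoding first becomes possible. We ask how much time such a design loses under maximum-likelihood (ML) decoding.

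The closest earlier work concerns the opposite direction. Mondelli, Hassani, and Urbanke [6] showed that a polar code becomes a Reed-Muller (RM) code as $\epsilon_d\to0$, and observed numerically that its ML performance improves along the way. The accompanying growth of the minimum distance is studied in [7]. Hassani, Mori, Tanaka, and Urbanke [8] determined the asymptotic distribution of the bit-channel reliabilities. They also observed that a row is selected according to a short channel-dependent prefix of its index and an RM-like rule on the remainder. We use both their theorem and this observation.

Several general results establish capacity on the BEC. They cover RM codes and, under bit decoding, doubly transitive codes [9], as well as tensor products of capacity-achieving codes under mild assumptions [10]. A method for passing from bit to block thresholds is given in [11]. These results do not determine the block threshold of a conservative polar code, which turns out to fall short of capacity for a whole range of $\epsilon_d$. We know of no earlier determination of it.

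To state the answer, let $h$ be the binary entropy function, take $\log$ to base $2$, and define

$$
\Phi(\alpha)=\begin{cases}(1-\alpha)\Big[1-h\Big(\dfrac{1}{2(1-\alpha)}\Big)\Big],&0\le\alpha\le \frac12,\\[2mm] \frac12,&\alpha>\frac12,\end{cases}
$$

$$
\theta(\lambda)=1+\max_{j\in\mathbb Z}\frac{\Phi(2^j\lambda)}{2^j\lambda},\qquad \theta_n=\theta\Big(\frac{\log(1/\epsilon_d)}{\log n}\Big).
$$

In this work, we prove that for fixed $R$, fixed $1-R<\epsilon_d<1$, and shifted-exponential run times with parameter $\mu$,

$$
nT_{\rm avg}=\frac1R+\frac1{\mu R}\max\Big\{\ln\frac1{1-R},\ \theta_n\ln\frac1{\epsilon_d}\Big\}+o(1)\tag{1}
$$

(see Theorem 9). MDS codes attain the first term of the maximum. Thus a very small fixed margin multiplies the random part of the execution time by a factor between about $1.59$ and $2$, whereas a large margin costs nothing asymptotically (see Corollary 10).

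The lower bound comes from two families of subcodes (see Proposition 7). The matching upper bound (see Proposition 8) combines an error exponent for an auxiliary polar code (see Proposition 3) with erasure bounds for vector-valued RM codes (see Lemma 5).

## II. System Model

Fix $R,\epsilon_d\in(0,1)$ and $\mu>0$. Let $n=2^m$, $k=\lfloor Rn\rfloor$, and $L=\log(1/\epsilon_d)$. All limits are taken as $m\to\infty$, and "with high probability" means with probability tending to one.

**The code.** Let $f_0(z)=2z-z^2$ and $f_1(z)=z^2$. For a binary word $w=w_1\cdots w_\ell$, let $|w|$ be its number of ones, and put

$$
Z_w=f_{w_\ell}\circ\cdots\circ f_{w_1},\qquad g_w(x)=\prod_{i:\,w_i=0}x_i\quad(x\in\{0,1\}^\ell).
$$

Over any field, the $g_w$ form a basis of the functions on $\{0,1\}^\ell$. For $\ell=m$ they are, up to the order of the columns, the rows of the polarization matrix, and $Z_w(\epsilon)$ is the erasure probability of the corresponding bit-channel [4], [12].

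Let $\mathcal A$ consist of the $k$ words of length $m$ with the smallest $Z_w(\epsilon_d)$, with ties broken arbitrarily. The polar code $\mathcal C$ is the span of $\{g_w:w\in\mathcal A\}$ over $\mathbb F_2$ or over $\mathbb R$.

**Decoding.** For a code $\mathcal D$ and a set $E$ of coordinates, let $\mathcal D[E]$ be the subcode supported in $E$. Let $E_\epsilon$ contain each coordinate independently with probability $\epsilon$. ML decoding fails with probability

$$
P_e(\epsilon,n)=\Pr(\mathcal C[E_\epsilon]\ne0).
$$

The real rank of a $0/1$ matrix is at least its binary rank. We therefore prove upper bounds on $P_e$ over $\mathbb F_2$, and lower bounds over both fields. Codes are binary unless stated otherwise.

**Execution time.** Each node receives one encoded task. The run times are independent and satisfy $\Pr(T_i>t)=e^{-\mu(kt-1)}$ for $t\ge1/k$. The job ends when the returned results are decodable. By [2, Lemma 1 and Corollary 5],

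$$
T_{\rm avg}=\frac1k+\frac1{\mu k}\int_0^\infty P_e(e^{-t},n)\,dt,\qquad nT^{\rm MDS}_{\rm avg}\to\frac1R+\frac1{\mu R}\ln\frac1{1-R}.\tag{2}
$$

## III. Fundamental Limits

### A. Erasure Patterns and Live Words

We first record which bit-channels are erased by a given pattern. For $E\subseteq\{0,1\}^\ell$, let $E^\vee$ be the set of $y$ for which at least one of $(0,y),(1,y)$ lies in $E$. Let $E^\wedge$ be the set of $y$ for which both do. Define

$$
\mathcal S(E)=\{0v:v\in\mathcal S(E^\vee)\}\cup\{1v:v\in\mathcal S(E^\wedge)\}.
$$

For $\ell=0$, the set $\mathcal S(E)$ consists of the empty word if $E\neq\emptyset$, and is empty otherwise. This is the usual recursion of successive cancellation (SC) decoding. The *leading word* of a nonzero function $\sum_wc_wg_w$ is the lexicographically first $w$ with $c_w\ne0$.

**Lemma 1.** The map $\mathcal S$ has the following properties.

1. It is increasing in $E$, $|\mathcal S(E)|=|E|$, and $\Pr(w\in\mathcal S(E_\epsilon))=Z_w(\epsilon)$.
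2. If $w\in\mathcal S(E)$, then $w\in\mathcal S(E')$ for some $E'\subseteq E$ with $|E'|=2^{|w|}$.
3. $\sum_{w\in\mathcal S(E)}3^{|w|}\le|E|^2$.
4. The leading word of a nonzero function supported in $E$ lies in $\mathcal S(E)$.

*Proof.* Each part is by induction on $\ell$. Part 1 uses $|E|=|E^\vee|+|E^\wedge|$, and the fact that $E_\epsilon^\vee$ and $E_\epsilon^\wedge$ are distributed as $E_{f_0(\epsilon)}$ and $E_{f_1(\epsilon)}$.

For part 2, take the subset of $E^\vee$ or $E^\wedge$ given by induction. Lift each of its points to one point of $E$ if $w_1=0$, and to two points if $w_1=1$.

Part 3 follows from $|E^\vee|^2+3|E^\wedge|^2\le(|E^\vee|+|E^\wedge|)^2$, which holds because $E^\wedge\subseteq E^\vee$.

For part 4, write the function as $x_1F_0+F_1$. Then $F_0$ is supported in $E^\vee$. If $F_0=0$, then $F_1$ is supported in $E^\wedge$. ∎

A conservative design selects many rows with $Z_w(\epsilon_d)$ close to one. To distinguish among them, put $\psi(z)=-\ln(1-z)$ and $U_w=\psi(Z_w(\epsilon_d))$. Then

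$$
U_{w0}=2U_w,\qquad U_w-1\le U_{w1}\le U_w.\tag{3}
$$

Call a word of length $1\le\ell\le m$ *live* if $U_w\le m$, and *dead* otherwise. Let $\mathcal D_\ell$ be the code of length $2^\ell$ spanned by the $g_w$ with $w$ live. Let $d_\ell$ be the least number in $\{1,2,4,\dots\}$ such that

$$
d_\ell L\ge\ell-3\log m.
$$

**Lemma 2.** Let $w$ have length $1\le\ell\le m$, and let $\epsilon_1=\epsilon_d^\sigma$ with $\sigma>1$.

1. If $w$ is dead and $wv$ has length $m$, then $U_{wv}\ge2^{\deg g_v}$.
2. If $w$ is live and $m\ge 1/L$, then $2^{|w|}\ge d_\ell$.
3. $Z_w(\epsilon_1)\le2^{-(\sigma-1)(\ell-|w|)}\big(2^{|w|}U_w\big)^\sigma$.
4. If the consecutive letters $10$ occur $q$ times in $w$, then $Z_w(\epsilon_1)\le\exp\big(U_w-c(5/4)^q\big)$, where $c>0$ depends only on $\epsilon_1$ and $\epsilon_d$.

*Proof.* 1) Read $v$ letter by letter, and consider $U$ minus the number of unread letters. This quantity starts above $1$. By (3), it does not decrease at a one, and it at least doubles at a zero.

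2) Put $s=|w|$. Since $f_0\circ f_1\le f_1\circ f_0$, moving ones to the front does not increase $Z_w$. Hence

$$
m\ge U_w\ge U_{1^s0^{\ell-s}}\ge2^{\ell-s}\epsilon_d^{2^s},
$$

so $2^sL\ge\ell-s-\log m$. This suffices if $s\le2\log m$. Otherwise $2^sL\ge m^2L\ge\ell$.

3) Write $z=Z_w(\epsilon_d)$ and $z'=Z_w(\epsilon_1)$. Convexity gives $t^\sigma+(2-t)^\sigma\ge2$ on $[0,1]$, which implies $f_0(t^\sigma)\le f_0(t)^\sigma$. Hence $z'\le z^\sigma$ for every word.

The asserted bound holds for the empty word. Appending a zero doubles its right side and at most doubles its left side. Appending a one multiplies the left side by $z'\le z^\sigma$, and the right side by $(2\psi(z^2)/\psi(z))^\sigma$. The induction is completed by

$$
z\psi(z)=\sum_{i\ge1}\Big(\frac{z^{2i}}{2i-1}+\frac{z^{2i+1}}{2i}\Big)\le2\psi(z^2).
$$

4) Consider the positive numbers $a=\ln(z/z')$ and $b=\ln\frac{1-z'}{1-z}$. Appending a one doubles $a$ and decreases $b$ by $\ln\frac{1+z}{1+z'}\le a/2$. Symmetrically, appending a zero doubles $b$ and decreases $a$ by at most $b/2$.

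Thus $a+b$ never decreases, and appending $10$ increases it by at least

$$
\frac a2+\frac12\Big(b-\frac a2\Big)\ge\frac{a+b}4.
$$

It follows that $a+b\ge c(5/4)^q$, where $c$ is the value of $a+b$ at the empty word. Finally, $a\le\ln(1/z')$ and $b\le U_w$. ∎

The next proposition bounds the ML error probability of $\mathcal D_\ell$. Its last step reveals erased coordinates and tracks the supports of subcodes, an idea used in [11] and going back to [13]. Put $\ell_0=\lceil m^{1/4}\rceil$, and note that $d_\ell=\Theta(\ell)$ uniformly for $\ell_0\le\ell\le m$.

**Proposition 3 (Error Exponent of the Live Code).** Fix $0<\epsilon<\epsilon_d$ and $0<\eta<1$. For all large $m$ and all $\ell_0\le\ell\le m$,

$$
\Pr(\mathcal D_\ell[E_\epsilon]\ne0)\le(\epsilon/\epsilon_d)^{(1-\eta)d_\ell}.\tag{4}
$$

Moreover, $\mathbb E\dim\mathcal D_\ell[E_\epsilon]\to0$ uniformly in this range.

*Proof.* Choose $\epsilon_1=\epsilon_d^\sigma\in(\epsilon,\epsilon_d)$ such that

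$$
(\epsilon/\epsilon_1)^{1-\eta/2}<(\epsilon/\epsilon_d)^{1-\eta}.\tag{5}
$$

Let $B$ be the set of live words in $\mathcal S(E_{\epsilon_1})$, and put $s_0=\lceil\log^3m\rceil$.

*Step 1: $B$ has few words of each weight.* By Lemma 2(4), a live word with at least $10\log m$ occurrences of $10$ belongs to $B$ with probability at most $\exp(m-cm^3)$. The remaining words are determined by their first letter and the $O(\log m)$ positions where the letter changes, so there are $2^{O(\log^2m)}$ of them. Hence

$$
|B|\le2^{s_0}\tag{6}
$$

except with probability at most $2^{-m^2}$.

Let $\mathcal H$ be the increasing event that $B$ contains a word with $|w|\le s_0$. By Lemma 2(3),

$$
\Pr(\mathcal H)\le(m+1)^{s_0}\,2^{-(\sigma-1)(\ell-s_0)}(2^{s_0}m)^\sigma\le2^{-(\sigma-1)\ell/2}.
$$

Fix a positive integer $J$. Suppose that for some $s\le s_0$, the set $B$ has more than $J2^s$ words with $|w|\le s$. By Lemma 1(2), some set of at most $2^s$ erasures already causes $\mathcal H$. By Lemma 1(1), removing this set removes at most $2^s$ words from $B$. Repeating, we find $J$ disjoint sets of erasures, each of which causes $\mathcal H$.

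The van den Berg–Kesten inequality [14] bounds the probability of $J$ disjoint occurrences of an increasing event $\mathcal H$, under a product measure, by $\Pr(\mathcal H)^J$. Thus, outside an exceptional event of probability at most $2^{-m^2}+2^{-J(\sigma-1)\ell/2}$, we have both (6) and

$$
|\{w\in B:|w|\le s\}|\le J2^s\quad\text{for all }s\ge0.\tag{7}
$$

For $s>s_0$, this follows from (6). Choose the constant $J$ so large that the exceptional probability is at most $4^{-\ell}(\epsilon/\epsilon_d)^{d_\ell}$ for large $m$.

*Step 2: Erased subcodes have large supports.* Assume (7), and list $B$ in order of nondecreasing weight. Its $i$-th word satisfies $2^{|w|}\ge i/J$, and so $3^{|w|}\ge(i/J)^{3/2}$.

Let $V$ be a $j$-dimensional subspace of $\mathcal D_\ell[E_{\epsilon_1}]$, with $j\geq1$. By Gaussian elimination, its elements have $j$ distinct leading words. By Lemma 1(4), these lie in $B\cap\mathcal S(\operatorname{supp}V)$. Lemma 1(3) gives

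$$
|\operatorname{supp}V|^2\ge\sum_{i\le j}(i/J)^{3/2}.
$$

Also, $|\operatorname{supp}V|\ge d_\ell$ by Lemmas 1(2) and 2(2). Therefore, for a constant $c_J>0$,

$$
|\operatorname{supp}V|\ge\delta_j:=\max\{d_\ell,\,c_Jj^{5/4}\},\qquad\sum_{j\ge1}\frac1{\delta_j}=O(d_\ell^{-1/5}).
$$

*Step 3: Revealing coordinates.* Remove each element of $E_{\epsilon_1}$ after an independent exponential time of rate one. At time $\ln(\epsilon_1/\epsilon)$, the remaining set is distributed as $E_\epsilon$.

Condition on a nonexceptional $E_{\epsilon_1}$. The dimension of the erased subcode drops by one exactly when a coordinate of its support is removed. At dimension $j$, this happens at rate at least $\delta_j$. Let $X$ be the time at which the dimension reaches zero, and put $\gamma=(1-\eta/2)d_\ell$. Then

$$
\mathbb E e^{\gamma X}\le\prod_{j\ge1}\Big(1-\frac\gamma{\delta_j}\Big)^{-1}\le\exp\Big(\frac{2\gamma}\eta\sum_{j\ge1}\frac1{\delta_j}\Big)=e^{o(d_\ell)}.
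$$

By Markov's inequality, the conditional failure probability is at most $(\epsilon/\epsilon_1)^\gamma e^{o(d_\ell)}$. Adding the exceptional probability and using (5) proves (4).

Finally, the erased subcode always has dimension at most $2^\ell$. Outside the exceptional event, its dimension is at most $|B|\le2^{s_0}$. Its expected dimension is therefore at most $2^{-\ell}+2^{s_0}(\epsilon/\epsilon_d)^{(1-\eta)d_\ell}=o(1)$. ∎

### B. Vector-Valued RM Codes

Let $\mathrm{RM}(r,M)$ be the code of polynomial functions of degree at most $r$ on $\mathbb F_2^M$. One minus its rate is

$$
\rho(r,M)=\Pr\big(\mathrm{Bin}(M,\tfrac12)>r\big).
$$

Let $V$ be a finite-dimensional binary vector space. Let $\Lambda_x$, $x\in\mathbb F_2^M$, be independent copies of a random subspace $\Lambda$ of $V$. Call a map $F:\mathbb F_2^M\to V$ *hidden* if it has degree at most $r$ and $F(x)\in\Lambda_x$ for all $x$. For a subspace $W\subseteq V$, define

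$$
Y_M(W)=\{F(0)\ :\ F:\mathbb F_2^M\to W,\ \deg F\le r,\ F(x)\in\Lambda_x\text{ for all }x\ne0\}.
$$

Improving an error bound by restricting to subspaces is the method of [15], [16]. For scalar codes, an amplification bound of the following form appears in [17].

**Lemma 4.** For $y\in W$ and integers $M\ge1$, $t\ge0$,

$$
\Pr(y\in Y_{M+t}(W))\le\Pr(y\in Y_M(W))^{2^t}.
$$

*Proof.* It suffices to treat $t=1$. We use Finner's inequality [18]: if events $A_i$ are determined by independent variables, and each variable is involved in at most $q$ of the events, then $\Pr(\bigcap_iA_i)\le\prod_i\Pr(A_i)^{1/q}$.

The event $y\in Y_{M+1}(W)$ implies the corresponding event on each of the $2^{M+1}-1$ linear hyperplanes. Each of these events has probability $\Pr(y\in Y_M(W))$. Every nonzero point lies in $2^M-1$ hyperplanes, and $(2^{M+1}-1)/(2^M-1)\ge2$. ∎

**Lemma 5.** Let $0\le t<M$, and suppose that $\rho=\rho(r,M-t)>0$.

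1. Let $N\ge\max\{1,\dim V\}$. Suppose that $\mathbb E\dim(W\cap\Lambda)\le\beta\dim W$ for every subspace $W\subseteq V$, where $\beta\geq0$ and $\delta=\rho-\beta>0$. Then a nonzero hidden map exists with probability at most $N2^{M+N}\exp(-\delta2^t/N)$.
2. For $0\le p\le1$, we have $\Pr(\mathrm{RM}(r,M)[E_p]\ne0)\le2^M(p/\rho)^{2^t}$.

*Proof.* Put $M'=M-t$.

1) Fix $W\ne0$ and write $Y=Y_{M'}(W)$. The $W$-valued maps of degree at most $r$ on $\mathbb F_2^{M'}$ form a space of dimension $(1-\rho)2^{M'}\dim W$. Impose the conditions $F(x)\in\Lambda_x$ one at a time. Each lowers the dimension by at least as much as it would if it were imposed last. By translation invariance,

$$
\mathbb E[\dim Y-\dim(Y\cap\Lambda_0)]\le(1-\rho)\dim W.\tag{8}
$$

Let $W'$ be the span of the vectors $y\in W$ with $\Pr(y\notin Y)<\delta/N$. If $W'=W$, a union bound over a basis of such vectors gives $\Pr(Y=W)>1-\delta$. Since $Y$ is independent of $\Lambda_0$, the left side of (8) would then exceed

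$$
(1-\delta)(1-\beta)\dim W\ge(1-\rho)\dim W.
$$

Hence $W'$ is a proper subspace of $W$.

For $y\in W\setminus W'$, Lemma 4 gives $\Pr(y\in Y_M(W))\le\exp(-\delta2^t/N)$. Take a union bound over $y$ and over all translates of the origin. Except with probability at most $2^{M+N}\exp(-\delta2^t/N)$, every hidden map with values in $W$ has its values in $W'$. Now apply this along the deterministic chain $V\supsetneq V'\supsetneq V''\supsetneq\cdots$, which reaches zero in at most $N$ steps.

2) Take $V=\mathbb F_2$, with $\Lambda_x=V$ if $x$ is erased and $\Lambda_x=0$ otherwise. Consider the columns of a parity-check matrix of $\mathrm{RM}(r,M')$. Some $\rho2^{M'}$ of them are independent, and so are the columns indexed by any translate of this index set. Averaging over translates shows that any set $T$ of columns has rank at least $\rho|T|$.

At most $|E_p|/\rho$ columns therefore lie in the span of the erased columns. By translation invariance, the column at the origin does so with probability at most $p/\rho$. Thus $\Pr(1\in Y_{M'}(V))\le p/\rho$. Lemma 4 and a union bound over the $2^M$ coordinates finish the proof. ∎

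### C. The Threshold of a Conservative Design

Throughout this subsection, $1-R<\epsilon_d<1$. Let $Q$ be the standard Gaussian tail function.

**Lemma 6.** There are integers $r=r_m=m/2+O(\sqrt m)$ such that, for words of length $m$,

$$
U_w\le2^{r-1}\ \Longrightarrow\ w\in\mathcal A\ \Longrightarrow\ U_w\le2^r.\tag{9}
$$

Moreover, $\rho(r,M)\to(1-R)/\epsilon_d$ whenever $M=m-o(\sqrt m)$.

*Proof.* Applied to the BEC, [8, Theorem 3, part 2] states that for each real $\xi$, the fraction of words with $U_w\ge2^{(m+\xi\sqrt m)/2}$ tends to $\epsilon_dQ(\xi)$. Put $r=\lceil\log\max_{w\in\mathcal A}U_w\rceil$. Then (9) holds. Since the fraction of unselected words tends to $1-R$,

$$
r=\frac m2+\frac{\sqrt m}2\,Q^{-1}\Big(\frac{1-R}{\epsilon_d}\Big)+o(\sqrt m).
$$

The last assertion follows from the central limit theorem. ∎

We next simplify $\theta$. On $[0,\frac12]$ the function $\Phi$ is convex, being a perspective of the convex function $1-h$. It increases from $\Phi(0)=0$ to $\Phi(\frac12)=\frac12$. Hence $\Phi(\alpha)/\alpha$ increases up to $\alpha=\frac12$ and decreases afterwards. Consequently,

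$$
\theta(2\lambda)=\theta(\lambda),\qquad\theta(\lambda)=1+\max\Big\{\frac{\Phi(\lambda)}\lambda,\frac1{4\lambda}\Big\}\quad\text{for }\tfrac14\le\lambda\le\tfrac12.\tag{10}
$$

Thus $\theta$ is continuous. Its range is $[\theta_*,2]$, where $\theta_*=1+1/(4\lambda_*)\approx1.591$ and $\lambda_*\approx0.423$ solves $\Phi(\lambda_*)=\frac14$.

Let $\lambda_m$ be the unique number of the form $2^jL/m$, $j\in\mathbb Z$, in $[\frac14,\frac12)$. In the next two propositions, $m$ runs through a sequence along which $\lambda_m\to\lambda$, and we put

$$
\epsilon^*=\min\{1-R,\ \epsilon_d^{\theta(\lambda)}\}.
$$

An *$\ell$-block* is a set of coordinates of the form $\{0,1\}^\ell\times\{y\}$.

**Proposition 7 (Converse).** Fix $\epsilon^*<\epsilon<1$. There is $c>0$ such that, over either field, $\dim\mathcal C[E_\epsilon]\ge n^c$ with high probability.

*Proof.* If $\epsilon>1-R$, use $\dim\mathcal C[E_\epsilon]\ge|E_\epsilon|-(n-k)$. Otherwise $\epsilon=\epsilon_d^\sigma$ with $1<\sigma<\theta(\lambda)$. By (10), there is $\alpha=2^j\lambda\in(\frac14,1)$ with

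$$
\sigma\alpha<\alpha+\Phi(\alpha).\tag{11}
$$

Choose integers $a=\log m+O(1)$ such that $2^aL/m\to\alpha$.

*Case 1: $\alpha\le\frac12$.* Put $z=\epsilon_d^{2^a}=2^{-\alpha m+o(m)}$. The rows $g_{1^av}$ span the functions that are constant on each $a$-block. We bound the number of these rows that are not selected.

For uniformly random $v$, the sequence $Z_{v_1\cdots v_i}(z)$ is a nonnegative martingale, so it reaches $[\frac14,1]$ with probability at most $4z$. It at most doubles in each step. Hence it needs at least $\alpha m-o(m)$ steps to reach this interval, and on first arrival its value is below $\frac12$. At that moment $U<1$.

If $1^av\notin\mathcal A$, then by (3) and (9) the martingale must reach this interval, and at least $r-1$ of the remaining letters must be zeros. At most $(1-\alpha)m+o(m)$ letters remain. By the Chernoff bound, the conditional probability of so many zeros is at most $2^{-m\Phi(\alpha)+o(m)}$. The number of unselected rows $g_{1^av}$ is therefore at most

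$$
2^{m(1-\alpha-\Phi(\alpha))+o(m)}.
$$

The number of entirely erased $a$-blocks is binomial with mean $2^{m-a}z^\sigma=2^{m(1-\sigma\alpha)+o(m)}$. By (11),

$$
1-\sigma\alpha>1-\alpha-\Phi(\alpha)\ge0.
$$

The dimension of $\mathcal C[E_\epsilon]$ is at least the number of entirely erased $a$-blocks minus the number of unselected rows $g_{1^av}$. Binomial concentration proves the claim.

*Case 2: $\frac12<\alpha<1$.* By (11), we can fix $\gamma$ with

$$
\max\{0,\sigma\alpha-1\}<\gamma<\alpha-\tfrac12.
$$

Put $b=\lfloor\gamma m\rfloor$ and $z=\epsilon_d^{2^{a-1}}=2^{-\alpha m/2+o(m)}$. Since $\gamma<\alpha/2$, we have $2^bz\to0$.

Every word $v\ne0^b$ of length $b$ satisfies $Z_v(z)\le(2^bz)^2$, because one of its letters squares the value and each other letter at most doubles it. Hence, for every completion $v'$ to length $m$,

$$
U_{1^{a-1}vv'}\le2^{m-b}\cdot2(2^bz)^2=2^{m(1+\gamma-\alpha)+o(m)}\le2^{r-1}.
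$$

All these rows are selected.

Each $(a-1+b)$-block is a group of $2^b$ blocks of size $2^{a-1}$. Consider the functions supported on one group and constant on each of its $(a-1)$-blocks. Since $v'$ is arbitrary, $\mathcal C$ contains a subspace of codimension one of these functions. Any group with two entirely erased $(a-1)$-blocks therefore supports a nonzero erased codeword.

The groups have this property independently, each with probability $(1+o(1))\binom{2^b}2z^{2\sigma}$. The expected number of such groups is $2^{m(1+\gamma-\sigma\alpha)+o(m)}$, and $1+\gamma-\sigma\alpha>0$. Their codewords have disjoint supports, so binomial concentration again proves the claim. ∎

The next proposition shows that these obstructions are the only ones that affect the threshold.

**Proposition 8 (Achievability).** For fixed $0<\epsilon<\epsilon^*$, we have $P_e(\epsilon,n)\to0$.

*Proof.* For $F\in\mathcal C$ and $1\le\ell\le m$, write

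$$
F(x,y)=\sum_{u\in\{0,1\}^\ell}g_u(x)F_u(y).
$$

By Lemma 2(1) and (9),

$$
F_u\in\mathrm{RM}(r,m-\ell)\quad\text{for every dead }u.\tag{12}
$$

Call $F$ *$\ell$-live* if $F_u=0$ for all dead $u$ of length $\ell$. Equivalently, its restriction to every $\ell$-block lies in $\mathcal D_\ell$. We show that the words of $\mathcal C[E_\epsilon]$ are $\ell$-live for successively larger $\ell$, until this forces them to vanish.

*Step 1: The initial level.* Let $N=2^{\ell_0}$, $M=m-\ell_0$, and $V=\mathbb F_2^N/\mathcal D_{\ell_0}$. For each $\ell_0$-block $y$, let $\Lambda_y\subseteq V$ be the image of the vectors supported on its erased coordinates. By (12), each $F\in\mathcal C[E_\epsilon]$ induces a hidden map $y\mapsto F(\cdot,y)+\mathcal D_{\ell_0}$. This map is zero exactly when $F$ is $\ell_0$-live.

Since $\epsilon<1-R$, we can fix $\epsilon_1\in(\epsilon,\epsilon_d)$ with $\epsilon/\epsilon_1<(1-R)/\epsilon_d$. Within one block, generate $E_\epsilon$ by keeping each element of $E_{\epsilon_1}$ with probability $\epsilon/\epsilon_1$.

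Let $W\ne0$ be a subspace of $V$, with preimage $\widetilde W\subseteq\mathbb F_2^N$. Then $W\cap\Lambda$ is the image of $\widetilde W[E_\epsilon]$. Given $E_{\epsilon_1}$, choose a set $I$ of $\dim\widetilde W[E_{\epsilon_1}]$ coordinates on which $\widetilde W[E_{\epsilon_1}]$ projects injectively. Then $\dim\widetilde W[E_\epsilon]\le|I\cap E_\epsilon|$. Therefore

$$
\mathbb E\dim(W\cap\Lambda)\le\frac\epsilon{\epsilon_1}\,\mathbb E\dim\widetilde W[E_{\epsilon_1}]\le\frac\epsilon{\epsilon_1}\Big(\dim W+\mathbb E\dim\mathcal D_{\ell_0}[E_{\epsilon_1}]\Big).
$$

By Proposition 3, this is at most $\beta\dim W$, where $\beta=\epsilon/\epsilon_1+o(1)$ does not depend on $W$.

Apply Lemma 5(1) with $t=3\ell_0$. By Lemma 6, $\delta=\rho(r,m-4\ell_0)-\beta$ is bounded below by a positive constant. The resulting bound is $N2^{M+N}e^{-\delta N^2}=o(1)$. Thus, with high probability, every word of $\mathcal C[E_\epsilon]$ is $\ell_0$-live.

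*Step 2: Comparing exponents.* Now put $t=\lceil2\log m\rceil$ and $\ell_1=m-r-t-1=m/2+O(\sqrt m)$. Define

$$
\pi_\ell=\Pr(\mathcal D_\ell[E_\epsilon]\ne0),\qquad q_\ell=\begin{cases}\rho(r,m-\ell-1-t),&\ell_0\le\ell<\ell_1,\\2^{-(m-\ell_1)},&\ell=\ell_1.\end{cases}
$$

We claim that

$$
\max_{\ell_0\le\ell\le\ell_1}\pi_\ell/q_\ell\to0.\tag{13}
$$

Since $\epsilon<\epsilon_d^{\theta(\lambda)}$, Proposition 3 with small $\eta$ gives a constant $\kappa>\theta(\lambda)-1$ such that

$$
\log(1/\pi_\ell)\ge\kappa Ld_\ell.\tag{14}
$$

For $\ell<\ell_1$, put $M'=m-\ell-1-t\ge r+1$. Keeping one term of the binomial tail gives

$$
\log(1/q_\ell)\le M'\Big[1-h\Big(\frac{r+1}{M'}\Big)\Big]+\log(m+1).\tag{15}
$$

By compactness, it suffices to prove $\pi_\ell/q_\ell\to0$ along sequences with $\ell/m\to\alpha\in[0,\frac12]$ and $Ld_\ell/m\to\alpha'$.

Suppose that $\alpha=0$. Since $1-h(p)\le(2p-1)^2$, the right side of (15) is $O(\ell^2/m+\log m)=o(\ell)$. The right side of (14) is $\Theta(\ell)$, so the ratio tends to zero.

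Suppose that $\alpha>0$. Then (15) gives $\log(1/q_\ell)\le m\Phi(\alpha)+o(m)$. This also holds for $\ell=\ell_1$, because $\Phi(\frac12)=\frac12$. By the definition of $d_\ell$, we have $\alpha'\ge\alpha$ and $\alpha'=2^j\lambda$ for some integer $j$. Hence

$$
\Phi(\alpha)\le\Phi(\alpha')\le(\theta(\lambda)-1)\alpha'<\kappa\alpha'.
$$

Together with (14), this proves (13).

*Step 3: Raising the level.* Call an $\ell$-block *bad* if its erased coordinates support a nonzero word of $\mathcal D_\ell$. For a given $\ell$, blocks are bad independently with probability $\pi_\ell$. An $\ell$-live word $F\in\mathcal C[E_\epsilon]$ vanishes on every $\ell$-block that is not bad.

Let $\ell_0\le\ell<\ell_1$, and let $B_\ell\subseteq\{0,1\}^{m-\ell-1}$ index the $(\ell+1)$-blocks that contain a bad $\ell$-block. Its elements occur independently, with a common probability at most $2\pi_\ell$. By (13), this is at most $q_\ell/2$ for large $m$. Lemma 5(2) gives

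$$
\Pr\big(\mathrm{RM}(r,m-\ell-1)[B_\ell]\ne0\big)\le2^{m-m^2}.
$$

By a union bound, with high probability all these subcodes are zero.

Suppose that they are, and let $F\in\mathcal C[E_\epsilon]$ be $\ell$-live. For each dead $u$ of length $\ell+1$, the function $F_u$ is supported in $B_\ell$. By (12), it lies in $\mathrm{RM}(r,m-\ell-1)$, so it is zero. Hence $F$ is $(\ell+1)$-live.

Starting from Step 1, we conclude that with high probability every word of $\mathcal C[E_\epsilon]$ is $\ell_1$-live. The expected number of bad $\ell_1$-blocks is $\pi_{\ell_1}/q_{\ell_1}=o(1)$. Thus $\mathcal C[E_\epsilon]=0$ with high probability. ∎

**Theorem 9 (Threshold and Execution Time of a Conservative Design).** Fix $0<R<1$, $1-R<\epsilon_d<1$, and $\mu>0$, and put

$$
\epsilon_n^*=\min\{1-R,\ \epsilon_d^{\theta_n}\}.
$$

Under ML decoding over $\mathbb F_2$ or $\mathbb R$, for every sufficiently small fixed $\delta>0$,

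$$
P_e(\epsilon_n^*-\delta,n)\to0,\qquad P_e(\epsilon_n^*+\delta,n)\to1.
$$

The average execution time in the model of Section II satisfies (1).

*Proof.* Every sequence of lengths has a subsequence along which $\lambda_m$ converges, so it suffices to work along such a subsequence. By continuity of $\theta$, we then have $\epsilon_n^*\to\epsilon^*$. Propositions 7 and 8 give the two limits, since $P_e$ is increasing in $\epsilon$.

The intersection of independent copies of $E_\epsilon$ and $E_{\epsilon'}$ is distributed as $E_{\epsilon\epsilon'}$. Hence $P_e(\epsilon\epsilon',n)\le P_e(\epsilon,n)P_e(\epsilon',n)$. For fixed $t_0>\ln(1/\epsilon^*)$, it follows that

$$
\int_{t_0}^\infty P_e(e^{-t},n)\,dt\le t_0\sum_{j\ge1}P_e(e^{-t_0},n)^j\to0.
$$

By bounded convergence, the integral over $[0,t_0]$ tends to $\ln(1/\epsilon^*)$. Substitution in (2) gives (1). ∎

**Corollary 10 (Three Regimes).** Under the assumptions of Theorem 9, let $\Delta_n=nT_{\rm avg}-nT_{\rm avg}^{\rm MDS}$.

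1. If $1-R<\epsilon_d<(1-R)^{1/\theta_*}$, then $0<\liminf\Delta_n<\limsup\Delta_n$.
2. If $(1-R)^{1/\theta_*}\le\epsilon_d<\sqrt{1-R}$, then $0=\liminf\Delta_n<\limsup\Delta_n$.
3. If $\sqrt{1-R}\le\epsilon_d<1$, then $\Delta_n\to0$.

*Proof.* The sequence $\log m$ is unbounded, and its increments tend to zero. By (10), the limit points of $\theta_n$ therefore fill $[\theta_*,2]$. Now compare (1) with (2). ∎

**Remark 1.** The loss cannot be removed by deleting a few light rows or by adding a short outer check. Proposition 7 produces an erased subcode of dimension $n^c$, so every subcode of $\mathcal C$ of codimension $n^{o(1)}$ has the same threshold $\epsilon_n^*$.

**Remark 2.** Step 1 of Proposition 8 uses only $\epsilon<1-R$. For every such $\epsilon$, with high probability all erased binary codewords vanish outside the bad $\ell_0$-blocks. By Proposition 3, these blocks cover $o(n)$ coordinates. Thus, over $\mathbb F_2$, every fixed conservative design achieves capacity under bitwise decoding of the encoded symbols. The extra time in (1) is spent waiting for the last $o(n)$ of them.

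## IV. Design Choices and Numerical Results

### A. The Matched Design

Formula (1) does not extend continuously to $\epsilon_d=1-R$. In that case $\sum_w(1-Z_w(\epsilon_d))=Rn$, where the sum is over words of length $m$. The dead words contribute at most $ne^{-m}<1$. Hence there are at least $\lfloor Rn\rfloor$ live words, and $\mathcal C\subseteq\mathcal D_m$.

Proposition 3 now gives $P_e(\epsilon,n)\to0$ for every $\epsilon<1-R$. As in the proof of Theorem 9, $\Delta_n\to0$. The limiting gap therefore jumps as soon as a fixed margin is added.

### B. SC Decoding

Under SC decoding, no fixed conservative design has a positive threshold. Take $w=0^j1^{m-j}$ with $j=\lfloor m/4\rfloor$. Then $U_w\le2^j\psi(\epsilon_d)\le2^{r-1}$ for large $m$, so $w\in\mathcal A$.

For every fixed $0<\epsilon<1$, the recursion (3) started at $\epsilon$ gives $\psi(Z_w(\epsilon))\ge2^j\psi(\epsilon)-m\to\infty$. This bit-channel is erased with high probability, so $nT^{\rm SC}_{\rm avg}\to\infty$. In the third regime of Corollary 10, the same code is asymptotically optimal under ML decoding.

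### C. Numerical Results

Take $\mu=1$ and $R=0.6822$, the asymptotically optimal rate found in [2]. Then $nT_{\rm avg}^{\rm MDS}$ tends to approximately $3.146$. The three regimes begin at approximately $\epsilon_d=0.318$, $0.487$, and $0.564$.

**Table I.** Limit points of $nT_{\rm avg}$ under ML decoding for $\mu=1$ and $R=0.6822$.

| $\epsilon_d$ | $\liminf nT_{\rm avg}$ | $\limsup nT_{\rm avg}$ | Gap to MDS |
|---|---|---|---|
| $0.3178$ (matched) | 3.15 | 3.15 | 0% |
| $0.32$ | 4.12 | 4.81 | 31% to 53% |
| $0.40$ | 3.60 | 4.15 | 15% to 32% |
| $0.50$ | 3.15 | 3.50 | 0% to 11% |
| $0.60$ | 3.15 | 3.15 | 0% |

At this rate, the natural default $\epsilon_d=\frac12$ is asymptotically optimal along one sequence of lengths and about $11\%$ slower along another. The entries are evaluations of the limits proved above, not simulations. One period of $\theta_n$ corresponds to squaring $n$, and we make no claim about how closely these limits are approached at practical lengths.

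## V. Conclusion

We determined the ML block erasure threshold and the asymptotic average execution time of polar codes with fixed rate $R$ and fixed design parameter $1-R<\epsilon_d<1$. Apart from the capacity bound, the threshold is set by two families of subcodes that are constant on blocks of $\Theta(\log n)$ nodes. The size of these blocks must be a power of two, which causes the oscillation in $\log\log n$. Both families become asymptotically harmless at all lengths exactly when $\epsilon_d\ge\sqrt{1-R}$.

It remains open how the loss emerges when the margin $\epsilon_d-(1-R)$ tends to zero with $n$. It would also be interesting to find the corresponding threshold on channels other than the BEC.
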